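\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Nor}{\mathrm{N}}

\title{Projected Kernel Calibration on General Designs:\\
The Limit Posterior and the Determinant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
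\maketitle

\begin{abstract}
Projected kernel calibration and the orthogonal Gaussian process model are two Bayesian remedies for the identifiability problem in the calibration of computer models. We find the limit of their posterior distributions. We assume that the hyper-parameters are given, that the true process and a smooth, full-rank simulator lie in the native space of the kernel, and that the stationary points of the $L_2$ loss exist and are interior and nondegenerate. The posterior then approaches, in total variation, a normal mixture with one component at each stationary point, including maxima and saddles. For a fixed prior the weights are explicit and depend on neither the design nor the noise level. If the native space embeds in a Sobolev space of order above $d/2$, this holds for all $n$-point designs in dimension $d$ with fill distance $o(n^{-1/(2d)})$, and this order cannot be relaxed. For Mat\'ern kernels it also holds for noise-free data. Once the spurious components are screened out, credible intervals have at least nominal asymptotic coverage under normal errors. We also settle Tuo's conjecture that the determinant factor in the prior does not affect the posterior mode asymptotically. Under uniform random designs it is true for Mat\'ern kernels, barring ties between stationary points, and false for the Gaussian kernel. For a nonstationary kernel the factor can make the mode inconsistent.
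\end{abstract}

\section{Introduction}

Computer simulators of physical systems usually contain parameters that cannot be measured and must be inferred from a limited number of physical runs. The standard Bayesian treatment of this \emph{calibration} problem is due to Kennedy and O'Hagan \cite{KO}, who place a Gaussian process prior on the discrepancy between the simulator and reality. In their model the parameter and the discrepancy are confounded. Tuo and Wu \cite{TW15,TW16} therefore define the target to be the minimizer of the $L_2$ distance between the simulator and the true process, and give an efficient two-step estimator of it.

At this target the discrepancy is orthogonal to the gradient of the simulator. Plumlee \cite{Plumlee17} and Tuo \cite{Tuo} build the orthogonality into the prior through a kernel that depends on the parameter. The appeal of their methods is that a change of kernel in existing software produces credible regions for a well-defined quantity. To our knowledge, however, no limit theorem for either posterior has been available.

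The closest results are the following. Tuo \cite{Tuo} proves that one local minimizer of his criterion is efficient. Gu and Wang \cite{GW} observe numerically that orthogonalization can create spurious optima. Wang \cite{Wang} shows that the local extrema of the $L_2$ loss become local minima of Tuo's criterion, all with the same limiting value, and adds a penalty to separate them. This leaves open which minimum is selected and how the posterior mass is divided. Xie and Xu \cite{XX} prove a Bernstein--von Mises theorem for a different posterior, obtained by applying the $L_2$ projection to each draw from an ordinary Gaussian process posterior. The theorems of \cite{TW15,Tuo,Wang,XX} all assume independent uniform design points and a fixed positive noise level, whereas physical experiments are usually planned. Other related work concerns least squares calibration on fixed designs \cite{WSL}, conservative confidence sets \cite{Plumlee19}, maximum likelihood with an orthogonal kernel \cite{SBW}, and posteriors projected at a pilot estimate \cite{Chak}.

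In this work we determine the limit of both posteriors, for given hyper-parameters and under the smoothness and nondegeneracy conditions (A1) and (A2) below. The limit is a normal mixture over all stationary points of the $L_2$ loss (Theorem \ref{th:main}). Its weights are explicit, and the largest may belong to the worst parameter value. The covariance of each component is given by Bayesian quadrature and so adjusts to the design. The design need not be random or have a limiting distribution: for a native space embedded in a Sobolev space of order above $d/2$, a fill distance $o(n^{-1/(2d)})$ suffices, and this order is sharp (Theorem \ref{th:design} and Proposition \ref{pr:sharp}). Under normal errors, the component at the target gives asymptotically valid intervals whose length is of the smallest order that a uniformly valid procedure can have (Theorem \ref{th:cover}).

The same analysis answers two questions left open in \cite{Tuo}: what the determinant factor in the prior does, and whether the posterior modes with and without it are asymptotically equivalent, as conjectured there. The factor turns out to be essentially the reciprocal of a worst-case quadrature error (Theorem \ref{th:exact}). Under the uniform random design of \cite{Tuo}, the conjecture holds for Mat\'ern kernels when there are no ties between stationary points, but it is false in general (Theorem \ref{th:det}).

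Section \ref{sec:background} describes the two models. Section \ref{sec:matrices} gives exact formulas for their likelihoods. The asymptotic results are stated in Section \ref{sec:theory} and discussed in Section \ref{sec:discussion}. Section \ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}

Let $\Omega\subset\R^d$ and $\Theta\subset\R^q$ be compact convex sets with nonempty interiors. The physical data are
\[
Y_i=\zeta(x_i)+e_i,\qquad i=1,\dots,n,
\]
where $\zeta$ is the true process. The errors are $\sigma$ times independent copies of a variable with mean zero and variance one. The noise level $\sigma\ge0$ is known and may depend on $n$. The design points $x_i\in\Omega$ may also depend on $n$. They are deterministic, or random and independent of the errors, and they are distinct if $\sigma=0$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$ under the uniform probability law, and $|\cdot|$ for the Euclidean or spectral norm. Inner products and linear operators are applied entrywise to vectors of functions. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\theta$.

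\subsection{The Target of Calibration}

Let $y_\theta$ be the simulator output as a function on $\Omega$, and put
\[
g_\theta=\nabla_\theta y_\theta,\qquad \delta_\theta=\zeta-y_\theta,\qquad L(\theta)=\tfrac12\|\delta_\theta\|^2 .
\]
The target $\theta^*$ is the minimizer of $L$ over $\Theta$. If it is an interior point, it is a zero of
\[
\psi(\theta)=\langle g_\theta,\delta_\theta\rangle=-\nabla L(\theta).
\]

\subsection{Review on Orthogonal Kernels}

Let $K$ be a continuous, strictly positive definite kernel on $\Omega$, with native space $\cN$. Its integral operator $T:L_2(\Omega)\to\cN$ satisfies $\langle Tg,f\rangle_\cN=\langle g,f\rangle$ and has dense range \cite{Wendland}. We use three Gram matrices:
\[
D_\theta=\langle g_\theta,g_\theta^T\rangle,\qquad
G_\theta=\langle g_\theta,g_\theta^T\rangle_\cN,\qquad
H_\theta=\langle g_\theta,Tg_\theta^T\rangle .
\]

Let $Z$ be a centered Gaussian process with covariance $K$. The \emph{projected kernel} of \cite{Tuo} is the covariance of $Z-g_\theta^TD_\theta^{-1}\langle g_\theta,Z\rangle$. The \emph{conditioned kernel} of \cite{Plumlee17} is the covariance of $Z$ given $\langle g_\theta,Z\rangle=0$. The two differ in general. We write $K_\theta$ for either, and our statements apply to both unless we say otherwise.

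Let $\bK$ and $\bK_\theta$ be the matrices of $K$ and $K_\theta$ on the design. Define $Sf=(f(x_1),\dots,f(x_n))^T$ and $r_\theta=Y-Sy_\theta$. Give $\theta$ a prior density $p$, give the discrepancy a centered Gaussian prior with covariance $\tau^2K_\theta$, and use the normal likelihood. The scale $\tau>0$ may depend on $n$ but is bounded. With $\nu=\sigma^2/\tau^2$, the posterior $\Pi_n$ of $\theta$ has density proportional to
\begin{equation}\label{eq:post}
p(\theta)\det(\bK_\theta+\nu I)^{-1/2}\exp\Big\{-\frac{J_n(\theta)}{2\tau^2}\Big\},
\qquad J_n(\theta)=r_\theta^T(\bK_\theta+\nu I)^{-1}r_\theta .
\end{equation}
For the projected kernel, the minimizer of $J_n$ is the estimator of \cite{Tuo} with smoothing parameter $\lambda=\nu/n$.

\subsection{Goal of This Work}

We want to know where $\Pi_n$ puts its mass and whether its credible intervals cover $\theta^*$, for designs of the kind that experimenters choose. We also want to know when a power of $\det\bK_\theta$ can be inserted into the prior, or dropped from it, without consequence.

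\section{Orthogonal Kernel Matrices and Their Properties}\label{sec:matrices}

\subsection{Review on Bayesian Quadrature}

Regard $S$ as a map from $\cN$ to $\R^n$, so that $SS^*=\bK$. Put
\[
\bQ=(\bK+\nu I)^{-1},\qquad R=I-S^*\bQ S .
\]
Then $S^*\bQ r$ is the kernel ridge fit to a data vector $r$, and $0\le R\le I$ on $\cN$. Bayesian quadrature \cite{OH} with the unmodified kernel $\tau^2K$ estimates the integral $\psi(\theta)$ by $\psi_n(\theta)$, with covariance $\tau^2\Sigma_\theta$, where
\[
\psi_n(\theta)=\langle g_\theta,S^*\bQ r_\theta\rangle,\qquad
\Sigma_\theta=\langle Tg_\theta,RTg_\theta^T\rangle_\cN .
\]

This covariance has a familiar worst-case description; see \cite{KHSS}. Let
\[
\mathcal F_n=\big\{f\in\cN:\ \|f\|_\cN^2+\nu^{-1}|Sf|^2\le1\big\},
\]
where for $\nu=0$ the condition means $\|f\|_\cN\le1$ and $Sf=0$. If $\nu>0$ then $R^{-1}=I+\nu^{-1}S^*S$, and if $\nu=0$ then $R$ is the orthogonal projection onto $\ker S$. In both cases $\mathcal F_n$ is the image of the unit ball of $\cN$ under $R^{1/2}$. Hence
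\begin{equation}\label{eq:worst}
\bc^T\Sigma_\theta\bc=\max_{f\in\mathcal F_n}\langle \bc^Tg_\theta,f\rangle^2,\qquad \bc\in\R^q .
\end{equation}
We measure a design by the two numbers
\[
\varepsilon_n=\sup_{f\in\mathcal F_n}\|f\|,\qquad
s_n=\min_{\theta\in\Theta}\lambda_{\min}(\Sigma_\theta)^{1/2}.
\]
Neither involves $\zeta$ or the responses.

\subsection{Quadratic Forms and Determinants}

The next theorem expresses both ingredients of \eqref{eq:post} through Bayesian quadrature. Its first part is an instance of the Savage--Dickey density ratio \cite{Dickey}.

\begin{theorem}\label{th:exact}
Fix $\theta$ such that $\Sigma_\theta$ is invertible, and drop it from the notation except in $\bK_\theta$. Then $\bK_\theta+\nu I$ is invertible, and the following hold for every data vector.
\begin{enumerate}[(i)]
\item For the conditioned kernel,
\[
J_n=r^T\bQ r+\psi_n^T\Sigma^{-1}\psi_n,\qquad
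\frac{\det(\bK_\theta+\nu I)}{\det(\bK+\nu I)}=\frac{\det\Sigma}{\det H}.
\]
\item For the projected kernel,
\[
J_n=r^T\bQ r+\psi_n^T\Sigma^{-1}\psi_n-\eta^TW^{-1}\eta,\qquad
\frac{\det(\bK_\theta+\nu I)}{\det(\bK+\nu I)}=\frac{\det\Sigma\,\det W}{(\det D)^2},
\]
where $\bF=Sg^T\in\R^{n\times q}$, $B=\langle g,Rg^T\rangle$, and
\[
W=\bF^T\bQ\bF+B^T\Sigma^{-1}B,\qquad \eta=\bF^T\bQ r-B^T\Sigma^{-1}\psi_n .
\]
\end{enumerate}
\end{theorem}

The term $r^T\bQ r$ is the Kennedy--O'Hagan criterion. Orthogonalizing the kernel thus adds to it a Wald statistic for the hypothesis $\nabla L(\theta)=0$. The two kernels will differ in the limit only through the following functions:
\[
\begin{array}{lll}
\text{conditioned kernel:}&\rho(\theta)=(\det H_\theta)^{1/2},&\Gamma(\theta)=\|\delta_\theta\|_\cN^2;\\[4pt]
\text{projected kernel:}&\rho(\theta)=\det D_\theta\,(\det G_\theta)^{-1/2},\quad&
\Gamma(\theta)=\min_{\beta\in\R^q}\|\delta_\theta-\beta^Tg_\theta\|_\cN^2 .
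\end{array}
\]
Lemma \ref{le:basic} shows that under (A1) below, if $\varepsilon_n\to0$ and $s_n>0$, then uniformly in $\theta$,
\begin{equation}\label{eq:det}
\det(\bK_\theta+\nu I)=\det(\bK+\nu I)\,\frac{\det\Sigma_\theta}{\rho(\theta)^2}\,(1+o(1)).
\end{equation}
Take $\nu=0$ and $q=1$. Up to a constant and a bounded factor, $(\det\bK_\theta)^{-1/2}$ is then the reciprocal of the worst-case error of integration against $g_\theta$ from noise-free values on the design.

\section{Asymptotic Theory}\label{sec:theory}

Limits of random quantities are in probability. We use the following conditions.
\begin{enumerate}
\item[(A1)] $\zeta\in\cN$. The map $\theta\mapsto y_\theta$ is $q+2$ times continuously differentiable from a neighborhood of $\Theta$ into $\cN$. On $\Theta$, the matrix $D_\theta$ is invertible and $p$ is continuous and positive.
\item[(A2)] $L$ has at least one stationary point in $\Theta$. Its stationary points $\theta_1,\dots,\theta_k$ are interior, and the Hessians $V_j=\nabla^2L(\theta_j)$ are invertible.
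\item[(A3)] $\varepsilon_n^2/s_n\to0$, $\varepsilon_n/\tau\to0$ and $b_n\to0$, where
\[
b_n=\tau^{-1}\sup_{\theta\in\Theta}\Big(\big|\Sigma_\theta^{-1/2}\langle g_\theta,R\delta_\theta\rangle\big|
+\big|\Sigma_\theta^{-1/2}\langle g_\theta,Rg_\theta^T\rangle\big|\Big).
\]
\end{enumerate}
For fixed $\tau$, (A3) reduces to the single condition $\varepsilon_n^2/s_n\to0$; see Lemma \ref{le:basic}. The other two parts allow the shrinking scale that corresponds to the smoothing parameter of \cite{Tuo}.

\subsection{The Limit Posterior}

Let $\Theta_j$ be the closed set of points of $\Theta$ for which $\theta_j$ is a nearest stationary point. Define
\[
\hat\theta_j=\theta_j+V_j^{-1}\psi_n(\theta_j),\qquad
\Lambda_j=\tau^2V_j^{-1}\Sigma_{\theta_j}V_j^{-1}.
\]

\begin{theorem}\label{th:main}
Suppose (A1)--(A3) hold. Then $\hat\theta_j-\theta_j=O_p(\tau\varepsilon_n)$, and the following hold.
\begin{enumerate}[(i)]
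\item For every $j$,
\[
\big\|\Pi_n(\cdot\mid\Theta_j)-\Nor(\hat\theta_j,\Lambda_j)\big\|_{TV}\to0,
\]
and every minimizer $\tilde\theta_j$ of $J_n$ over $\Theta_j$ satisfies $\Lambda_j^{-1/2}(\tilde\theta_j-\hat\theta_j)\to0$.
\item If $\tau$ is fixed, then
\begin{equation}\label{eq:mixture}
\Big\|\Pi_n-\sum_{j=1}^kw_j\Nor(\hat\theta_j,\Lambda_j)\Big\|_{TV}\to0,
\qquad
w_j\propto\frac{p(\theta_j)\rho(\theta_j)}{|\det V_j|}\exp\Big\{-\frac{\Gamma(\theta_j)}{2\tau^2}\Big\},
\end{equation}
where the weights sum to one.
\item Suppose $\Gamma(\theta_j)<\Gamma(\theta_i)$ for all $i\ne j$. With probability tending to one, the global minimizers of $J_n$ lie in $\Theta_j$. If $\tau\to0$, then also $\Pi_n(\Theta_j)\to1$.
\end{enumerate}
\end{theorem}

The weights involve neither the values $L(\theta_j)$ nor the signs of the eigenvalues of $V_j$. Under (A1)--(A3) with a fixed prior, the posterior is therefore consistent for $\theta^*$ exactly when $\theta^*$ is the only stationary point. The next example shows how badly it can fail otherwise.

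\begin{example}
For any $K$, let $f_1,f_2,f_3$ be orthonormal eigenfunctions of $T$ with positive eigenvalues $\mu_1,\mu_2,\mu_3$, chosen so that $\mu_3<\mu_1/4$. Take $\Theta=[-1,4]$, a uniform prior, $\zeta=f_1$, and
\[
y_\theta=f_1\cos\theta+f_2\sin\theta+\tfrac12(1+\cos\theta)f_3 .
\]
Then $L(\theta)=1-\cos\theta+(1+\cos\theta)^2/8$. Its stationary points are the global minimizer $0$ and the global maximizer $\pi$. At these points the Hessian equals $1/2$ and $-1$, the function $\Gamma$ equals $1/\mu_3$ and $4/\mu_1$, and $g_\theta=\pm f_2$. Under (A3), the global minimizer of $J_n$ converges to the \emph{maximizer} of the loss. For fixed $\tau$, the posterior odds of the maximizer against the minimizer tend to $\frac12\exp\{(1/\mu_3-4/\mu_1)/(2\tau^2)\}$. This can be made arbitrarily large by the choice of $f_3$.
\end{example}

We now give concrete conditions for (A3). Let $h_n=\sup_{x\in\Omega}\min_i|x-x_i|$ be the fill distance. We write $\cN=H^m(\Omega)$ if the two spaces coincide and have equivalent norms, as they do for Mat\'ern kernels \cite{Wendland,TW16}.

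\begin{theorem}\label{th:design}
Suppose (A1) holds and $\cN$ embeds continuously in $H^m(\Omega)$ for some $m>d/2$. Then (A3) holds in each of the following cases.
\begin{enumerate}
\item[(D1)] $\tau$ and $\sigma>0$ are fixed, and $h_n=o(n^{-1/(2d)})$.
\item[(D2)] $\cN=H^m(\Omega)$, $\tau$ is fixed, $\sigma\ge0$ is bounded, and $h_n=o(n^{-1/(2d)})$.
\item[(D3)] The $x_i$ are independent and uniform, $\sigma>0$ is fixed, and $\nu=n\lambda_n$ with $\lambda_n\ge c/n$ and $\lambda_n=o((n\log n)^{-1/2})$.
\end{enumerate}
In case (D3), if (A2) also holds, then
\begin{equation}\label{eq:efficient}
n\Lambda_j\to\sigma^2V_j^{-1}D_{\theta_j}V_j^{-1},\qquad
\hat\theta_j-\theta_j=V_j^{-1}\frac1n\sum_{i=1}^ne_i\,g_{\theta_j}(x_i)+o_p(n^{-1/2}).
\end{equation}
\end{theorem}

At $\theta_j=\theta^*$, the limit in \eqref{eq:efficient} is the efficient covariance of \cite{TW15}. The efficiency theorem of \cite{Tuo} is thus recovered for errors with only two moments. The smallest possible fill distance has order $n^{-1/d}$, so (D1) and (D2) are weak requirements. They hold whenever slightly more than $\sqrt n$ of the points are space-filling, wherever the others are placed. They cannot be weakened further.

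\begin{proposition}\label{pr:sharp}
Let $\Omega=[0,1]^d$, $\cN=H^m(\Omega)$ with $m>d/2$, and $\sigma=\tau=1$, and use the conditioned kernel. There are a calibration problem with $q=2$ and $k=1$ satisfying (A1) and (A2), and designs with $h_n=O(n^{-1/(2d)})$, for which the total variation distance from $\Pi_n$ to the set of normal laws does not tend to zero.
\end{proposition}

\subsection{Credible Intervals}

Spurious components can be removed by comparing estimated losses, in the spirit of the penalties of \cite{GW,Wang}. Let $\hat L(\theta)=\frac12\|S^*\bQ Y-y_\theta\|^2$. Choose $\kappa_n\to0$ with $\varepsilon_n/\kappa_n\to0$, and define the \emph{screened posterior}
\[
\Pi_n^*=\Pi_n\big(\cdot\mid\hat L(\theta)\le\min_\Theta\hat L+\kappa_n\big).
\]
Fix a nonzero $\bc\in\R^q$, and let $I_n$ be the equal-tailed $1-\alpha$ credible interval for $\bc^T\theta$ under $\Pi_n^*$.

\begin{theorem}\label{th:cover}
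Suppose (A1)--(A3) hold and $\theta^*=\theta_1$ is the unique minimizer of $L$. Put $v_n=(\bc^T\Lambda_1\bc)^{1/2}$.
\begin{enumerate}[(i)]
\item $\|\Pi_n^*-\Nor(\hat\theta_1,\Lambda_1)\|_{TV}\to0$. In particular, $I_n$ has length $O_p(v_n)$.
\item If the errors are normal or $\sigma=0$, then $\liminf_nP(\bc^T\theta^*\in I_n)\ge1-\alpha$. In case (D3) of Theorem \ref{th:design}, this probability tends to $1-\alpha$ whether or not the errors are normal.
\item Let the design be deterministic, $\tau$ fixed, and the errors normal or $\sigma=0$. Let $\alpha<1/4$, and let $r_0\in(0,\tau]$ be sufficiently small. Suppose that intervals $I_n'$ cover the value of $\bc^T\theta^*$ with asymptotic probability at least $1-\alpha$, uniformly over the true processes $\zeta'$ with $\|\zeta'-\zeta\|_\cN\le r_0$. Then
\[
\liminf_nP_\zeta\Big(\operatorname{length}(I_n')\ge\frac{r_0}{2\tau}v_n\Big)\ge\frac12-2\alpha .
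\]
\end{enumerate}
If $k=1$, parts (i) and (ii) hold without screening.
\end{theorem}

\subsection{The Determinant Factor}

Write the discrepancy as $\sum_i\balpha_iK_\theta(\cdot,x_i)$ with $\balpha\in\R^n$. For $a\in\R$, consider the joint density of $(\theta,\balpha)$ proportional to
\begin{equation}\label{eq:joint}
p(\theta)(\det\bK_\theta)^{-a/2}
\exp\Big\{-\frac{|r_\theta-\bK_\theta\balpha|^2}{2\sigma^2}-\frac{\balpha^T\bK_\theta\balpha}{2\tau^2}\Big\}.
\end{equation}
Let $\hat\theta^{(a)}$ be the $\theta$-component of a mode, and let $\Pi_n^{(a)}$ be the marginal law of $\theta$. Maximizing and integrating over $\balpha$ gives
\begin{equation}\label{eq:mode}
\begin{gathered}
\hat\theta^{(a)}\in\operatorname*{argmin}_{\theta\in\Theta}
\big\{\tau^{-2}J_n(\theta)+a\log\det\bK_\theta-2\log p(\theta)\big\},\\
\Pi_n^{(a)}(d\theta)\propto(\det\bK_\theta)^{-(a+1)/2}\,\Pi_n(d\theta).
\end{gathered}
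\end{equation}
For uniform $p$, the case $a=0$ is the Bayesian version recommended in \cite[Section 4.3]{Tuo}, and $a=1$ is the orthogonal Gaussian process model as written there. The point $\hat\theta^{(1)}$ is also the $\theta$-component of the joint mode of $\theta$ and the discrepancy values on the design, in the model behind \eqref{eq:post}. The conjecture in \cite[Section 5]{Tuo} is that the two modes are asymptotically equivalent. We take this to mean
\[
\hat\theta^{(1)}-\hat\theta^{(0)}=o_p(n^{-1/2}).
\]
For the effect of parametrization on modes in other hierarchical Gaussian models, see \cite{DHS}. Below, $\chi(x)=\ee^{-x^2/2}$ and $x_\pm=\max(\pm x,0)$.

\begin{theorem}\label{th:det}
Let the $x_i$ be independent and uniform, let $\sigma>0$ be fixed, and let $\nu=n\lambda_n$ with $\lambda_n\asymp n^{-2m/(2m+d)}$ and $m>d/2$. Let $p$ be continuous and positive.
\begin{enumerate}[(i)]
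\item Suppose $\cN=H^m(\Omega)$, (A1) and (A2) hold, and $\Gamma(\theta_j)<\Gamma(\theta_i)$ for some $j$ and all $i\ne j$. Then for every $a\in\R$,
\[
\hat\theta^{(a)}=\hat\theta_j+o_p(n^{-1/2}),\qquad
\|\Pi_n^{(a)}-\Nor(\hat\theta_j,\Lambda_j)\|_{TV}\to0 .
\]
Without the condition on $\Gamma$, the same holds for each $j$ when \eqref{eq:joint} is restricted to $\Theta_j$.
\item Let $\Omega=[-1,1]$, $K(x,x')=\chi(x-x')$, and $y_\theta(x)=\chi(x)\{\theta(1-x^2)+\theta^2/2\}$. Let $\zeta\in\cN$ be odd, and let $\Theta$ be a sufficiently short interval centered at $0$. Then (A1)--(A3) hold with $k=1$ and $\theta^*=0$, and $\sqrt n\,\hat\theta^{(0)}$ converges in law to $\Nor(0,\sigma^2/D_0)$. However,
\[
\sqrt n\,\hat\theta^{(a)}\to0\quad\text{for every }a>0 .
\]
Moreover, $\Pi_n^{(a)}(|\theta|>\kappa n^{-1/2})\to0$ for every $a\ge0$ and $\kappa>0$.
\item Let $\Omega=\Theta=[-1,1]$, $m=1$, and $K(x,x')=\chi(x-x')+\min(x_-,x'_-)$. Let $y_\theta(x)=\theta x_+\chi(x)+\theta^2x_-/2$ and $\zeta=y_{1/2}$. Then (A1)--(A3) hold with $k=1$, and $\hat\theta^{(0)}\to\theta^*=1/2$. However, $\hat\theta^{(a)}\to0$ for every $a>0$.
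\end{enumerate}
\end{theorem}

In both counterexamples $\cN$ embeds in $H^m(\Omega)$, as \cite{Tuo} requires.

\begin{remark}
By \eqref{eq:mode}, omitting the determinant from the prior removes it from the mode but leaves it in the marginal posterior. This has a cost. In part (ii), let the errors be normal and replace $\zeta$ by $\zeta+y_{t/\sqrt n}$ with $t\ne0$. The target becomes $t/\sqrt n$, and the new laws of the data are contiguous to the old ones. The equal-tailed credible intervals of $\Pi_n^{(0)}$ therefore have coverage tending to zero.
\end{remark}

\begin{remark}
The exponents displayed in \cite{Tuo} lack the factor $n/(2\sigma^2)$. We have restored it so that \eqref{eq:joint} contains the normal likelihood. For uniform $p$ this does not change $\hat\theta^{(0)}$. Without it, the other mode would correspond to $a=n/(2\sigma^2)$. The proofs of the statements about modes in (ii) and (iii) allow $a$ to grow with $n$, so the conjecture is false under that reading too.
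\end{remark}

\section{Discussion}\label{sec:discussion}

Under our conditions, an orthogonal kernel repairs the Kennedy--O'Hagan posterior locally. Near the target it gives valid intervals for a very wide class of designs. Globally it treats all stationary points of the loss as candidates and weights them by \eqref{eq:mixture}. We therefore suggest using the normalized posterior \eqref{eq:post}, which is free of the noise-free determinant, and comparing its components by estimated loss rather than by posterior mass.

Several cases are not covered. We have not treated estimated hyper-parameters, expensive simulators, true processes outside the native space, or degenerate and boundary stationary points. Nor have we characterized all kernels for which the determinant is harmless. In particular, our Gaussian kernel example uses a gradient that vanishes at both ends of $\Omega$ when $\theta=\theta^*$, and we do not claim that this kernel fails for typical simulators.

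\section{Technical Proofs}\label{sec:proofs}

We write $\varphi(\cdot\,;\Lambda)$ for the density of $\Nor(0,\Lambda)$.

\subsection{Proof of Theorem \ref{th:exact}}

Let $X$ be the sum of $SZ$ and an independent $\Nor(0,\nu I)$ vector, and let $\mathbf h=STg^T$. Given $X$, the vector $\langle g,Z\rangle$ has law $\Nor(\mathbf h^T\bQ X,\Sigma)$. Thus $(X,\langle g,Z\rangle)$ is a nondegenerate normal vector, and $H$ and $D$ are invertible. Also
\[
\mathbf h^T\bQ r=\psi_n,\qquad \mathbf h^T\bQ\bF=\langle g,(I-R)g^T\rangle=D-B .
\]

For the conditioned kernel, $\bK_\theta+\nu I$ is the covariance of $X$ given $\langle g,Z\rangle=0$. Bayes' formula gives
\[
\varphi(r;\bK_\theta+\nu I)=\varphi(r;\bK+\nu I)\,\varphi(\psi_n;\Sigma)/\varphi(0;H).
\]
For the projected kernel, $\bK_\theta+\nu I$ is the covariance of $X-\bF\beta$, where $\beta=D^{-1}\langle g,Z\rangle$. Integrating out $\beta$ gives
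\[
\varphi(r;\bK_\theta+\nu I)=\det D\int_{\R^q}\varphi(r+\bF\beta;\bK+\nu I)\,\varphi(B\beta-\psi_n;\Sigma)\,d\beta .
\]
The quadratic form in the integrand is $r^T\bQ r+\psi_n^T\Sigma^{-1}\psi_n+2\beta^T\eta+\beta^TW\beta$. The matrix $W$ is invertible, because $\bF\beta=0$ implies $B\beta=D\beta$. Both identities hold for all $r\in\R^n$, and $\psi_n$ and $\eta$ are linear in $r$. Evaluating the integral and comparing exponents and constants proves the theorem. \qed

\subsection{Some Lemmas}

Define $\cA_\theta:\R^q\to\cN$ by $\cA_\theta\bc=R^{1/2}T(\bc^Tg_\theta)$, so that $\Sigma_\theta=\cA_\theta^*\cA_\theta$. Let $e=(e_1,\dots,e_n)^T$ and $\xi=S^*\bQ e$. Then
\begin{equation}\label{eq:fit}
S^*\bQ r_\theta=\delta_\theta-R\delta_\theta+\xi .
\end{equation}

\begin{lemma}\label{le:basic}
Suppose (A1) holds.
\begin{enumerate}[(i)]
\item $\|R^{1/2}Tg\|_\cN\le\varepsilon_n\|g\|$ for $g\in L_2(\Omega)$. Hence, in operator norm,
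\begin{equation}\label{eq:lip}
s_n\le\|\cA_\theta\|\le C\varepsilon_n,\qquad
\|\cA_\theta-\cA_{\theta'}\|\le C\varepsilon_n|\theta-\theta'| .
\end{equation}
\item Given the design, $E\langle f,\xi\rangle_\cN^2\le\tau^2\|R^{1/2}f\|_\cN^2$ for $f\in\cN$.
\item Suppose $\varepsilon_n\to0$ and $s_n>0$. Then $\|R^{1/2}f\|_\cN\to0$ uniformly on compact subsets of $\cN$, $\tau b_n\to0$, and \eqref{eq:det} holds.
\end{enumerate}
In particular, $\varepsilon_n^2/s_n\to0$ implies $\varepsilon_n\to0$, and for fixed $\tau$ it implies (A3).
\end{lemma}

\begin{proof}
The operator $R^{1/2}T$ is the adjoint of $R^{1/2}$ viewed as a map from $\cN$ to $L_2(\Omega)$, which has norm $\varepsilon_n$. This gives (i). The covariance operator of $\xi$ is $\sigma^2S^*\bQ^2S=\tau^2R(I-R)\le\tau^2R$, which gives (ii).

By (i), the contractions $R^{1/2}$ tend to zero on the dense range of $T$. They therefore tend to zero uniformly on compact sets. Since $\cA_\theta\Sigma_\theta^{-1/2}$ is an isometry,
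\begin{equation}\label{eq:cs}
\big|\Sigma_\theta^{-1/2}\langle g_\theta,Rf\rangle\big|
=\big|\Sigma_\theta^{-1/2}\cA_\theta^*R^{1/2}f\big|\le\|R^{1/2}f\|_\cN .
\end{equation}
The functions $\delta_\theta$ and the entries of $g_\theta$ range over a compact set. So $\tau b_n\to0$, and $B^T\Sigma^{-1}B\to0$ uniformly. Finally, $\bF^T\bQ\bF=\langle g_\theta,(I-R)g_\theta^T\rangle_\cN\to G_\theta$ uniformly. Hence $W\to G_\theta$, and \eqref{eq:det} follows from Theorem \ref{th:exact}.
\end{proof}

Let $z_\theta=\tau^{-1}\Sigma_\theta^{-1/2}\psi_n(\theta)$. From now on, all $O_p$ and $o_p$ terms are uniform in $\theta$.

\begin{lemma}\label{le:expand}
Suppose (A1)--(A3) hold. Then $\|\psi_n-\psi\|_{C^1(\Theta)}=O_p(\varepsilon_n)$, and
\begin{equation}\label{eq:zj}
z_{\theta_j}=\tau^{-1}\Sigma_{\theta_j}^{-1/2}\langle g_{\theta_j},\xi\rangle+o_p(1),
\end{equation}
where, given the design, the first term has mean zero and covariance at most $I$. Moreover, there are random functions $\Gamma_n$ with $\|\Gamma_n-\Gamma\|_{C^1(\Theta)}\to0$ such that
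\begin{equation}\label{eq:J}
\tau^{-2}J_n(\theta)=\tau^{-2}\{e^T\bQ e+\Gamma_n(\theta)\}+|z_\theta|^2+o_p(1)(1+|z_\theta|^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta\mapsto f_\theta$ be a $C^{q+1}$ map into $\cN$. The embedding of $H^{q+1}(\Theta)$ in $C^1(\Theta)$ and Lemma \ref{le:basic}(ii) give, conditionally on the design,
\begin{equation}\label{eq:sup}
E\big\|\langle f_\theta,\xi\rangle_\cN\big\|_{C^1(\Theta)}^2
\le C\tau^2\max_{|l|\le q+1}\sup_\theta\|R^{1/2}\partial^lf_\theta\|_\cN^2 .
\end{equation}
By \eqref{eq:fit}, $\psi_n-\psi=\langle Tg_\theta,\xi\rangle_\cN-\langle R^{1/2}Tg_\theta,R^{1/2}\delta_\theta\rangle_\cN$. Both terms are $O_p(\varepsilon_n)$ in $C^1$, by \eqref{eq:sup} and Lemma \ref{le:basic}(i). At $\theta_j$ we have $\psi=0$, so \eqref{eq:zj} follows from $b_n\to0$. The covariance bound is Lemma \ref{le:basic}(ii).

By \eqref{eq:sup} and Lemma \ref{le:basic}(iii), the following limits hold in $C^1(\Theta)$:
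\begin{align*}
r_\theta^T\bQ r_\theta-e^T\bQ e&=\langle\delta_\theta,(I-R)\delta_\theta+2\xi\rangle_\cN\to\|\delta_\theta\|_\cN^2,\\
\eta_0:=\bF^T\bQ r_\theta&=\langle g_\theta,(I-R)\delta_\theta+\xi\rangle_\cN\to\langle g_\theta,\delta_\theta\rangle_\cN,\\
W_0:=\bF^T\bQ\bF&\to G_\theta .
\end{align*}
For the conditioned kernel, take $\Gamma_n=r_\theta^T\bQ r_\theta-e^T\bQ e$. Then \eqref{eq:J} holds with no remainder. For the projected kernel, subtract $\eta_0^TW_0^{-1}\eta_0$ from this function. The matrix $\mathbf b=\tau^{-1}\Sigma_\theta^{-1/2}B$ has norm at most $b_n$, and
\[
\eta=\eta_0-\tau^2\mathbf b^Tz_\theta,\qquad W=W_0+\tau^2\mathbf b^T\mathbf b .
\]
Hence $\tau^{-2}(\eta^TW^{-1}\eta-\eta_0^TW_0^{-1}\eta_0)=O_p(b_n)(1+|z_\theta|^2)$, which proves \eqref{eq:J}.
\end{proof}

Call a sequence of random continuous functions $U_n$ on $\Theta$ \emph{flat} if, for every $j$,
\[
\sup_{\theta\in\Theta_j}\frac{|U_n(\theta)-U_n(\theta_j)|}{1+|\theta-\theta_j|/(\tau\varepsilon_n)}\to0 .
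\]
Since $\tau\varepsilon_n\to0$, a fixed continuous function is flat. So are functions that are uniformly $o_p(1)$, functions with Lipschitz constant $o_p(1/(\tau\varepsilon_n))$, and sums of these. In particular $\tau^{-2}\Gamma_n$ is flat, because $\varepsilon_n/\tau\to0$.

The next lemma is a Laplace approximation. It needs some care because the eigenvalues of $\Sigma_\theta$ may tend to zero at different rates, and these rates may vary with $\theta$.

\begin{lemma}\label{le:laplace}
Suppose (A1)--(A3) hold and $U_n$ is flat. Put
\[
F_n=\tau^{-2}J_n+U_n,\qquad c_{nj}=\tau^{-2}\{e^T\bQ e+\Gamma_n(\theta_j)\}+U_n(\theta_j).
\]
Then $\min_{\Theta_j}F_n=c_{nj}+o_p(1)$, and every minimizer $\tilde\theta$ over $\Theta_j$ satisfies $\Lambda_j^{-1/2}(\tilde\theta-\hat\theta_j)\to0$. Moreover,
\begin{equation}\label{eq:L1}
\int_{\R^q}\bigg|1_{\Theta_j}(\theta)\frac{\exp\{-(F_n(\theta)-c_{nj})/2\}}{\det(2\pi\tau^2\Sigma_\theta)^{1/2}}
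-\frac{\varphi(\theta-\hat\theta_j;\Lambda_j)}{|\det V_j|}\bigg|\,d\theta\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $t=\theta-\theta_j$ and $\Sigma_j=\Sigma_{\theta_j}$. Inequalities below hold with probability tending to one.

\emph{Step 1: a bound on all of $\Theta_j$.} By \eqref{eq:lip}, $|\psi_n(\theta)|\le C\tau\varepsilon_n|z_\theta|$. With \eqref{eq:zj}, this shows that $\psi_n(\theta_j)$ and $\hat\theta_j-\theta_j$ are $O_p(\tau\varepsilon_n)$. Lemma \ref{le:expand} also gives
\begin{equation}\label{eq:psi}
\psi_n(\theta)=\psi_n(\theta_j)+\psi(\theta)+O_p(\varepsilon_n)|t| .
\end{equation}
By (A2) and compactness, $|\psi(\theta)|\ge c|t|$ on $\Theta_j$. Therefore
\begin{equation}\label{eq:coercive}
|t|/(\tau\varepsilon_n)\le C|z_\theta|+O_p(1)\qquad\text{on }\Theta_j .
\end{equation}
Since $\tau^{-2}\Gamma_n+U_n$ is flat, \eqref{eq:J} and \eqref{eq:coercive} imply
\begin{equation}\label{eq:F}
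F_n(\theta)-c_{nj}=|z_\theta|^2+o_p(1)(1+|z_\theta|^2)\qquad\text{on }\Theta_j .
\end{equation}

\emph{Step 2: the local approximation.} Fix $M$ and let $\cB_M=\{\theta:|t|\le M\tau\varepsilon_n\}$. On $\cB_M$, \eqref{eq:lip} gives $\|\cA_\theta-\cA_{\theta_j}\|=O(\varepsilon_n^2)=o_p(s_n)$. Thus $\Sigma_\theta=(1+o_p(1))\Sigma_j$ as quadratic forms. Since $\psi(\theta)=-V_jt+O(|t|^2)$, \eqref{eq:psi} gives
\[
\psi_n(\theta)=-V_j(\theta-\hat\theta_j)+O_p(\tau\varepsilon_n^2),
\]
and the remainder is $o_p(\tau s_n)$. With $\bar z_\theta=\Lambda_j^{-1/2}(\theta-\hat\theta_j)$, we obtain
\begin{equation}\label{eq:local}
|z_\theta|^2=|\bar z_\theta|^2+o_p(1)(1+|\bar z_\theta|^2),\qquad
\det\Sigma_\theta=(1+o_p(1))\det\Sigma_j\qquad\text{on }\cB_M .
\end{equation}
Substitute $\bar z_\theta$ for $\theta$ and use \eqref{eq:F}, \eqref{eq:local} and dominated convergence. This shows that the part of the integral \eqref{eq:L1} over $\cB_M$ tends to zero.

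\emph{Step 3: minimizers.} For large $M$, the point $\hat\theta_j$ lies in $\cB_M$ with probability close to one. So $F_n(\hat\theta_j)=c_{nj}+o_p(1)$. By \eqref{eq:F}, the minimum is $c_{nj}+o_p(1)$ and $z_{\tilde\theta}\to0$. By \eqref{eq:coercive}, $\tilde\theta-\theta_j=O_p(\tau\varepsilon_n)$, and \eqref{eq:local} then gives $\bar z_{\tilde\theta}\to0$.

\emph{Step 4: the tails.} The mass of $\Nor(\hat\theta_j,\Lambda_j)$ outside $\cB_M$ is arbitrarily small in probability for large $M$, because $|\Lambda_j|\le C\tau^2\varepsilon_n^2$. By \eqref{eq:F}, the first term in \eqref{eq:L1} is at most $C\det(\tau^2\Sigma_\theta)^{-1/2}\exp(-|z_\theta|^2/4)$. By \eqref{eq:coercive}, it is therefore at most $O_p(1)$ times
\begin{equation}\label{eq:tail}
\exp\Big\{-\frac{c|t|^2}{\tau^2\varepsilon_n^2}\Big\}\cdot
\frac{\exp(-|z_\theta|^2/8)}{\det(\tau^2\Sigma_\theta)^{1/2}} .
\end{equation}

Choose a fixed ball $\cB\subset\Theta_j$ around $\theta_j$, so small that $|\nabla\psi_n+V_j|\le1/(2|V_j^{-1}|)$ on $\cB$. There $\psi_n$ is injective, and its Jacobian determinant is bounded away from zero. Outside $\cB$, \eqref{eq:tail} is at most $(\tau s_n)^{-q}\exp\{-c/(\tau\varepsilon_n)^2\}$. This tends to zero because $\tau s_n\ge c(\tau\varepsilon_n)^2$.

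Cut $\cB$ into pieces by a grid of cubes of side $c_0s_n/\varepsilon_n$. By \eqref{eq:lip}, if $c_0$ is small, the forms $\Sigma_\theta$ on one piece are within a factor $4$ of one another. Replace them by one of them and substitute $\psi_n(\theta)$ for $\theta$. This shows that the second factor in \eqref{eq:tail} has integral at most $C$ over each piece. The integral of \eqref{eq:tail} over $\cB\setminus\cB_M$ is thus at most
\[
C\ee^{-cM^2/2}\sum_{\text{cubes }\mathcal C}
\exp\Big\{-\frac{c\operatorname{dist}(\theta_j,\mathcal C)^2}{2\tau^2\varepsilon_n^2}\Big\}\le C\ee^{-cM^2/2}.
\]
The sum is bounded because, by (A3), the side of the cubes exceeds $\tau\varepsilon_n$. Letting $n\to\infty$ and then $M\to\infty$ proves \eqref{eq:L1}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

The order of $\hat\theta_j-\theta_j$ was found in Step 1 above. By \eqref{eq:post} and \eqref{eq:det}, the density of $\Pi_n$ is proportional to $(\det\Sigma_\theta)^{-1/2}\exp(-F_n/2)$ with $U_n=-2\log(p\rho)+o_p(1)$, which is flat. So \eqref{eq:L1} gives the first claim in (i). It also shows that $\Pi_n(\Theta_j)$ is proportional, in $j$, to
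\[
(1+o_p(1))\frac{p(\theta_j)\rho(\theta_j)}{|\det V_j|}\exp\Big\{-\frac{\Gamma_n(\theta_j)}{2\tau^2}\Big\}.
\]
As $\Gamma_n(\theta_j)\to\Gamma(\theta_j)$, this proves (ii) and the second claim in (iii). Lemma \ref{le:laplace} with $U_n=0$ gives the second claim in (i), together with $\min_{\Theta_j}J_n=e^T\bQ e+\Gamma(\theta_j)+o_p(1)$. The first claim in (iii) follows. \qed

\subsection{Proof of Theorem \ref{th:design}}

We use the following sampling inequality \cite[Theorem 4.1]{ALT}. On a bounded Lipschitz domain, for $m>d/2$ and every design with sufficiently small fill distance,
\begin{equation}\label{eq:sampling}
\|f\|^2\le C\big(h_n^{2m}\|f\|_{H^m}^2+h_n^d|Sf|^2\big),\qquad f\in H^m .
\end{equation}
It gives the first of the bounds
\begin{equation}\label{eq:bounds}
\varepsilon_n^2\le C(h_n^{2m}+\nu h_n^d),\qquad
s_n^2\ge\frac{c\nu}{\nu+n},\qquad
s_n\ge cn^{-m/d}\ \text{ if }\cN=H^m(\Omega).
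\end{equation}
For the other two, let $\gamma=\bc^Tg_\theta$ with $|\bc|=1$. These functions form a compact subset of $\cN$, hence of $C(\Omega)$, and satisfy $\|\gamma\|\ge c$. Taking $f$ proportional to $\gamma$ in \eqref{eq:worst} gives the second bound.

The third follows from the classical bump function argument; see \cite{Novak}. By equicontinuity and the convexity of $\Omega$, each $\gamma$ has constant sign and modulus at least $c$ on some cube in $\Omega$ of side $c$. Divide this cube into between $2n$ and $Cn$ equal subcubes. At least half have no design point in their interior. Let $f$ be the sum of rescaled copies of a smooth nonnegative bump of height one, supported inside these subcubes. Then $Sf=0$ and $|\langle\gamma,f\rangle|\ge c$. Also $\|f\|_{H^l}\le Cn^{l/d}$ for integers $l\ge0$, and so for $l=m$ by interpolation. Now apply \eqref{eq:worst}.

In case (D1), \eqref{eq:bounds} gives $\varepsilon_n^2=o(n^{-1/2})$ and $s_n\ge cn^{-1/2}$. In case (D2), $\nu$ is bounded, and $\varepsilon_n^2=o(n^{-m/d}+(\nu/n)^{1/2})=o(s_n)$. In both cases (A3) follows from Lemma \ref{le:basic}.

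Consider (D3), and write $\lambda=\lambda_n$, so that $\tau^2=\sigma^2/(n\lambda)$. A union bound over a net of $\Omega$ gives $h_n=O_p((\log n/n)^{1/d})$. By \eqref{eq:bounds},
\begin{equation}\label{eq:D3}
\varepsilon_n^2=O_p(\lambda\log n),\qquad s_n^2\ge c\lambda .
\end{equation}
Hence $\varepsilon_n^2/s_n\to0$ and $\varepsilon_n/\tau=O_p(\lambda(n\log n)^{1/2})\to0$.

It remains to treat $b_n$. Let $K_x=K(\cdot,x)$. The operator $T_n=S^*S/n$ on $\cN$ is the average of the independent operators $K_{x_i}\otimes K_{x_i}$, whose mean is the restriction of $T$ to $\cN$. For an orthogonal projection $P$ of finite rank on $\cN$,
\[
\|R^{1/2}(T-T_n)\|\le\|R^{1/2}P\|\,\|T-T_n\|_{HS}+\|(I-P)(T-T_n)\|_{HS},
\]
where $HS$ denotes the Hilbert--Schmidt norm. We have
\[
nE\|(I-P)(T-T_n)\|_{HS}^2\le E\big[\|(I-P)K_{x_1}\|_\cN^2K(x_1,x_1)\big].
\]
The right side is finite for $P=0$ and tends to zero as $P$ increases to $I$. For fixed $P$, $\|R^{1/2}P\|\to0$ by Lemma \ref{le:basic}(iii). Therefore
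\begin{equation}\label{eq:op}
\|R^{1/2}(T-T_n)\|=o_p(n^{-1/2})=o_p(\lambda^{1/2}).
\end{equation}
Since $R=\lambda(T_n+\lambda)^{-1}$, we have $RT_n=\lambda(I-R)$, and thus
\begin{equation}\label{eq:RT}
RT\gamma=\lambda(I-R)\gamma+R(T-T_n)\gamma .
\end{equation}
So $\|RT\gamma\|_\cN=o_p(n^{-1/2})$ uniformly in $\gamma$. Because $\langle\gamma,Rf\rangle=\langle RT\gamma,f\rangle_\cN$ and $\tau s_n\ge cn^{-1/2}$, this gives $b_n\to0$.

Finally, fix $\gamma=\bc^Tg_{\theta_j}$ and write $\|f\|_n^2=|Sf|^2/n$. Then
\[
\|R^{1/2}T_n\gamma\|_\cN^2=\lambda\|\gamma\|_n^2-\lambda^2\langle\gamma,(I-R)\gamma\rangle_\cN
=\lambda(\|\gamma\|^2+o_p(1)).
\]
With \eqref{eq:op}, this gives $\Sigma_{\theta_j}/\lambda\to D_{\theta_j}$, the first part of \eqref{eq:efficient}. Next, $\xi=\nu^{-1}RS^*e$, so
\[
\langle\gamma,\xi\rangle=\frac1n\sum_ie_i\tilde\gamma(x_i),\qquad\tilde\gamma=RT\gamma/\lambda .
\]
For $f\in\cN$ we have $\|Rf\|_n^2=\lambda\langle f,R(I-R)f\rangle_\cN\le\lambda\|R^{1/2}f\|_\cN^2$. By \eqref{eq:RT} and \eqref{eq:op},
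\[
\|\tilde\gamma-\gamma\|_n\le\lambda^{1/2}\|\gamma\|_\cN+\lambda^{-1/2}\|R^{1/2}(T-T_n)\gamma\|_\cN\to0 .
\]
Chebyshev's inequality, given the design, shows that $\langle\gamma,\xi\rangle=n^{-1}\sum_ie_i\gamma(x_i)+o_p(n^{-1/2})$. Since $\langle\gamma,R\delta_{\theta_j}\rangle=o_p(n^{-1/2})$, the second part of \eqref{eq:efficient} follows from \eqref{eq:fit}. \qed

\subsection{Proof of Proposition \ref{pr:sharp}}

Cut $\Omega$ into two equal boxes. Let $u$ and $v$ be smooth nonzero functions supported inside the first and the second box. Take $\zeta=0$, a uniform prior on $\Theta=[-1,1]^2$, and, writing $\theta=(\vartheta_1,\vartheta_2)$,
\[
y_\theta=\beta_1u+\beta_2v,\qquad\beta=(\vartheta_1+\vartheta_2^2,\ \vartheta_2).
\]
Conditions (A1) and (A2) hold, and $0$ is the only stationary point. Put a grid of order $\sqrt n$ points in the second box. Put the other points in the first box, with fill distance $O(n^{-1/d})$ there.

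Evaluate $\Sigma$, $D$, $B$ and $\bF$ at $\theta=0$, where $g=(u,v)^T$. The matrix $D$ is diagonal. Applying \eqref{eq:sampling} to each box gives $\Sigma_{11}\le C/n$ and $\Sigma_{22}\le Cn^{-1/2}$. Taking $f$ proportional to $v$ in \eqref{eq:worst} gives $\Sigma_{22}\ge cn^{-1/2}$.

The span of $g_\theta$ does not depend on $\theta$, so neither does $\bK_\theta$. The map $\theta\mapsto\beta$ has unit Jacobian. The posterior of $\beta$ is therefore a normal law with precision $P_n=\bF^T(\bK_0+I)^{-1}\bF$, truncated to a fixed neighborhood of $0$. By Theorem \ref{th:exact}(i) with $r=\bF\beta$, and by \eqref{eq:cs},
\[
\beta^TP_n\beta=\beta^T\bF^T\bQ\bF\beta+|\Sigma^{-1/2}(D-B)\beta|^2=(1+o(1))|\Sigma^{-1/2}D\beta|^2 .
\]
Thus $P_n^{-1}=(1+o(1))D^{-1}\Sigma D^{-1}$ as quadratic forms. The center of the normal law is $P_n^{-1}\bF^T(\bK_0+I)^{-1}e$, which has mean zero and covariance at most $P_n^{-1}$. In particular, the truncation is negligible.

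Up to $o_p(1)$ in total variation, the posterior law of $\sqrt n\,\vartheta_1$ is therefore that of $X_1-X_2^2$, where $(X_1,X_2)=(n^{1/2}\beta_1,n^{1/4}\beta_2)$ is normal. Its mean is $O_p(1)$, its covariance is bounded, and $\operatorname{Var}X_2\ge c$. Such a law has an exponential lower tail and is not normal. When the parameters range over a compact set, these laws form a weakly compact set. The set of normal laws, including point masses, is weakly closed. The two sets are thus a positive L\'evy distance apart, and hence a positive total variation distance apart. \qed

\subsection{Proof of Theorem \ref{th:cover}}

(i) Since $S^*\bQ Y=\zeta+\xi-R\zeta$, the difference $\hat L-L$ equals a constant minus $\langle\xi-R\zeta,y_\theta\rangle$. By \eqref{eq:sup} and Lemma \ref{le:basic}(i), the last term is $O_p(\varepsilon_n)=o_p(\kappa_n)$. With probability tending to one, the screening set is therefore contained in $\Theta_1$ and contains the ball $\cB_M$ around $\theta_1$, for any fixed $M$. Its probability under $\Nor(\hat\theta_1,\Lambda_1)$ tends to one, and (i) follows from Theorem \ref{th:main}(i).

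(ii) By (i), the endpoints of $I_n$ are $\bc^T\hat\theta_1\pm v_n\{\Phi^{-1}(1-\alpha/2)+o_p(1)\}$, where $\Phi$ is the standard normal distribution function. The ratio $\bc^T(\hat\theta_1-\theta^*)/v_n$ is the inner product of $z_{\theta_1}$ with a unit vector determined by the design. By \eqref{eq:zj}, it is $o_p(1)$ plus a variable that is, given the design, centered normal with variance at most one. This proves the first claim. In case (D3) the ratio is asymptotically standard normal by \eqref{eq:efficient}. If $k=1$, then $\Theta_1=\Theta$ and the same arguments apply to $\Pi_n$.

(iii) The matrix $V_1$ is positive definite, so the target is unique throughout the ball when $r_0$ is small. By \eqref{eq:worst}, there is $f\in\mathcal F_n$ with $\langle\bc^TV_1^{-1}g_{\theta_1},f\rangle=v_n/\tau$. Put $\zeta'=\zeta+r_0f$, which lies in the ball. Since $\|f\|\le\varepsilon_n$, the implicit function theorem shows that the target for $\zeta'$ is
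\[
\theta'=\theta^*+r_0V_1^{-1}\langle g_{\theta_1},f\rangle+O(\varepsilon_n^2).
\]
As $v_n\ge cs_n$, we get $\bc^T(\theta'-\theta^*)=(1+o(1))r_0v_n/\tau$.

If $\sigma=0$, the two processes give the same data. Otherwise the Kullback--Leibler divergence between the two laws of the data is $r_0^2|Sf|^2/(2\sigma^2)\le r_0^2/(2\tau^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under $\zeta$, the interval $I_n'$ therefore contains both $\bc^T\theta^*$ and $\bc^T\theta'$ with probability at least $1/2-2\alpha-o(1)$. This is the two-point argument of optimal recovery; compare \cite{Donoho}. \qed

\subsection{Quadrature with the Gaussian Kernel}

Define the seminorm
\[
\cE(g)=\sup\{\langle g,f\rangle:\ \|f\|_\cN\le1,\ Sf=0\}.
\]
Gaussian kernel quadrature is known to suffer from the Runge phenomenon; see \cite{KKS}. We need a quantitative version for random points: the error comes from a very thin layer at an end of the interval.

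The native space of $\chi(x-x')=\chi(x)\chi(x')\ee^{xx'}$ on an interval consists of the functions $\chi F$, where $F(z)=\sum_lF_lz^l$ has real coefficients and
\begin{equation}\label{eq:fock}
\|\chi F\|_\cN^2=\sum_ll!\,F_l^2=\frac1\pi\int_{\mathbb C}|F(z)|^2\ee^{-|z|^2}\,d^2z<\infty;
\end{equation}
see \cite{SHS}. By the Cauchy--Schwarz inequality, $|F(z)|\le\|\chi F\|_\cN\,\ee^{|z|^2/2}$.

\begin{lemma}\label{le:gauss}
Let $K(x,x')=\chi(x-x')$, and let the $x_i$ be independent and uniform on $[-1,1]$. Then
\[
\cE((1-x^2)\chi)/\cE(\chi)=O_p(n^{-3/4}\log n).
\]
\end{lemma}

\begin{proof}
Let $\omega(z)=\prod_i(z-x_i)$ and $\bar x=n^{-1}\sum_ix_i=O_p(n^{-1/2})$.

\emph{Step 1: reduction to integrals of $\omega$.} For complex $w$ with $|w|\le1/2$, we have $\log|1-w|\ge-\operatorname{Re}w-|w|^2$. On the circle $|z|=\sqrt n$, for $n\ge4$, it follows that $|\omega(z)|\ge n^{n/2}\exp(-\sqrt n|\bar x|-1)$. If $f=\chi F$ has norm at most one and vanishes on the design, then $F/\omega$ is entire. The maximum principle gives
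\[
|f(x)|\le O_p(1)(\ee/n)^{n/2}|\omega(x)|,\qquad x\in[-1,1].
\]
In the other direction, the inequality of arithmetic and geometric means gives
\[
|\omega(z)|^2\le(|z|^2+2|\bar x||z|+1)^n\le\ee\,(|z|^2+1+n\bar x^2)^n .
\]
By \eqref{eq:fock}, $\|\chi\omega\|_\cN^2\le\exp(2+n\bar x^2)\,n!=O_p(\sqrt n)(n/\ee)^n$. Using $\chi\omega$ as a test function for $\cE(\chi)$, we obtain
\begin{equation}\label{eq:ratio}
\frac{\cE((1-x^2)\chi)}{\cE(\chi)}\le O_p(n^{1/4})\,
\frac{\int_{-1}^1(1-x^2)|\omega|\,dx}{\big|\int_{-1}^1\chi^2\omega\,dx\big|}.
\end{equation}

\emph{Step 2: the ends.} Let $t_1<\dots<t_n$ be the distances from the design points to $1$. They are distributed as twice the ratios of the partial sums of $n+1$ independent exponential variables to the total. By the strong law, for a large constant $A\ge1$, the event
\[
i/(An)\le t_i\le Ai/n\quad\text{for all }i
\]
has probability as close to one as we please, uniformly in $n$. We work on this event and its analogue at $-1$. Constants may now depend on $A$.

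Let $\varpi(t)=\omega(1-t)/\omega(1)=\prod_i(1-t/t_i)$. If exactly $l$ of the $t_i$ are at most $t$, their factors have product at most $(Ant)^l/l!\le\ee^{Ant}$ in modulus. The other factors lie in $(0,1]$, and those with $i>Ant$ are at most $\exp\{-nt/(Ai)\}$. Hence
\[
\log|\varpi(t)|\le nt\big\{A+A^{-1}\log(At+1/n)\big\}.
\]
So there is $t_0=t_0(A)\in(0,1)$ such that, for large $n$,
\[
|\varpi(t)|\le\ee^{-nt}\ \text{ on }[0,t_0],\qquad
|\varpi(t)|\le\exp\Big\{-\frac{nt\log n}{3A}\Big\}\ \text{ on }[0,n^{-1/2}].
\]
Since $t_1\ge1/(An)$, these bounds give
\[
\int_0^{t_0}t|\varpi|\,dt\le n^{-2},\qquad
\int_0^{t_0}|\varpi|\,dt\le n^{-1},\qquad
\int_{t_1}^{t_0}|\varpi|\,dt=o\Big(\frac1{n\log n}\Big).
\]
On $[0,t_1]$ the function $\varpi$ is nonnegative and at least $1-t\sum_it_i^{-1}$. It is thus at least $1/2$ for $t\le1/\{2An(1+\log n)\}$. It follows that
\begin{equation}\label{eq:ends}
\int_{1-t_0}^1(1-x^2)|\omega|\,dx\le\frac{2|\omega(1)|}{n^2},\qquad
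\frac{c|\omega(1)|}{n\log n}\le\Big|\int_{1-t_0}^1\chi^2\omega\,dx\Big|\le\frac{|\omega(1)|}n .
\end{equation}
The same bounds hold at $-1$.

\emph{Step 3: one end dominates.} The function
\[
\ell(x)=E\log|x-x_1|=\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}-1
\]
is even and strictly convex on $[-1,1]$. By the law of large numbers, $n^{-1}\log|\omega(1)|\to\ell(1)$. Apply the uniform law of large numbers to the logarithm truncated from below, and then remove the truncation. This gives $n^{-1}\log|\omega(x)|\le\ell(x)+o_p(1)$, uniformly in $x$. Hence, with probability tending to one, $|\omega(x)|\le\ee^{-cn}|\omega(1)|$ for $|x|\le1-t_0$.

Next, $\log|\omega(1)/\omega(-1)|$ is a sum of $n$ independent, identically distributed, centered variables with finite positive variance. By the central limit theorem, its modulus exceeds $n^{1/4}$ with probability tending to one. So the interior and the end with the smaller value of $|\omega|$ are negligible compared with the bounds \eqref{eq:ends} at the other end. The quotient of integrals in \eqref{eq:ratio} is therefore $O_p(n^{-1}\log n)$.
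\end{proof}

\subsection{Proof of Theorem \ref{th:det}}

The design and $\lambda_n$ satisfy (D3). A superscript $\circ$ marks quantities computed with $\nu=0$. In all three parts $\cN$ embeds in $H^m(\Omega)$, so $\varepsilon_n^\circ\to0$ by \eqref{eq:bounds}. Provided that $s_n^\circ>0$, \eqref{eq:det} gives
\begin{equation}\label{eq:det0}
\log\det\bK_\theta=\log\det\bK+\log\det\Sigma_\theta^\circ-2\log\rho(\theta)+o_p(1).
\end{equation}
For $q=1$ we have $\Sigma_\theta^\circ=\cE(g_\theta)^2$.

\emph{Part (i).} By \eqref{eq:bounds}, $s_n^\circ\ge cn^{-m/d}$ and $\varepsilon_n^\circ/s_n^\circ=O_p((\log n)^{m/d})$. For any first-order partial derivative $\partial$ in $\theta$, \eqref{eq:lip} gives
\[
|\partial\log\det\Sigma_\theta^\circ|
=2\big|\operatorname{tr}\{(\Sigma_\theta^\circ)^{-1}(\cA_\theta^\circ)^*\partial\cA_\theta^\circ\}\big|
\le C\varepsilon_n^\circ/s_n^\circ .
\]
By \eqref{eq:D3}, $\tau\varepsilon_n=O_p((\log n/n)^{1/2})$. So $\log\det\bK_\theta$ is flat by \eqref{eq:det0}, and its oscillation over $\Theta$ is $O_p((\log n)^{m/d})$. Lemma \ref{le:laplace} therefore applies to both expressions in \eqref{eq:mode}. With \eqref{eq:efficient}, it proves the claims on each $\Theta_j$.

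Suppose $\Gamma(\theta_j)<\Gamma(\theta_i)$. Since $\tau^{-2}\asymp n^{d/(2m+d)}$ dominates every power of $\log n$, we have $c_{ni}-c_{nj}\to\infty$. The global claims follow.

\emph{Part (ii).} Let $u=(1-x^2)\chi$ and $v=\chi$, so that $g_\theta=u+\theta v$. Both lie in $\cN$, which embeds in every $H^m(\Omega)$. As $\zeta$ is odd and $u,v$ are even,
\[
\psi(\theta)=-\theta\langle u+\theta v,\ u+\theta v/2\rangle .
\]
On a short interval, (A1) and (A2) therefore hold with $k=1$, $\theta^*=0$ and $V_1=D_0$. Theorem \ref{th:design} gives (A3). Together with Lemma \ref{le:laplace}, it gives the limit law of $\hat\theta^{(0)}$. If $\cE(g)=0$, then $g\chi\omega$ is orthogonal to all polynomials, so $g=0$. Hence $s_n^\circ>0$.

Let $\varrho_n=\cE(u)/\cE(v)$, which is $o_p(n^{-1/2})$ by Lemma \ref{le:gauss}. Since $\cE$ is a seminorm,
\begin{equation}\label{eq:spike}
|\theta|-\varrho_n\le\cE(g_\theta)/\cE(v)\le|\theta|+\varrho_n .
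\end{equation}
By \eqref{eq:F} and \eqref{eq:zj}, $\tau^{-2}\{J_n(0)-\min J_n\}=O_p(1)$. Fix $\kappa>0$. By \eqref{eq:det0} and \eqref{eq:spike}, the criterion in \eqref{eq:mode} at any $|\theta|>\kappa n^{-1/2}$ exceeds its value at $0$ by at least
\[
a\Big\{2\log\frac{\kappa n^{-1/2}-\varrho_n}{\varrho_n}-O_p(1)\Big\}-O_p(1).
\]
For $a>0$ this tends to infinity, so $\sqrt n\,\hat\theta^{(a)}\to0$.

Now let $a\ge0$. By \eqref{eq:mode} and \eqref{eq:det0}, $\Pi_n^{(a)}$ is obtained by normalizing the measure
\[
\{\cE(g_\theta)/\cE(v)\}^{-(a+1)}\,\Pi_n(d\theta),
\]
after multiplying it by a function that is bounded above and below with probability tending to one. By \eqref{eq:spike}, this measure gives mass $O_p(n^{(a+1)/2})$ to $\{|\theta|>\kappa n^{-1/2}\}$. The interval $[0,n^{-1/2}]$ lies in some $\cB_M$, because $\tau\varepsilon_n\ge c\tau s_n\ge cn^{-1/2}$. By \eqref{eq:L1}, \eqref{eq:F}, \eqref{eq:local} and \eqref{eq:efficient}, the reciprocal of the density of $\Pi_n$ is $O_p(n^{-1/2})$ on that interval. So the total mass is at least
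\[
\frac{n^{(a+1)/2}}{O_p(1)}\int_0^1(t+\sqrt n\varrho_n)^{-(a+1)}\,dt .
\]
The integral tends to infinity, since $a+1\ge1$ and $\sqrt n\varrho_n\to0$. This proves the last claim.

\emph{Part (iii).} The native space is the sum of the Gaussian native space and the space of $H^1$ functions that vanish on $[0,1]$. It embeds in $H^1(\Omega)$. It contains $v=x_-$ and $u=x_+\chi=x\chi+x_-\chi$. Again $g_\theta=u+\theta v$. Since $\langle u,v\rangle=0$,
\[
\psi(\theta)=(\tfrac12-\theta)\big\{\|u\|^2+\tfrac12\theta(\theta+\tfrac12)\|v\|^2\big\}.
\]
The expression in braces is at least $(\ee^{-1}-1/32)\|v\|^2>0$. So (A1) and (A2) hold with $k=1$ and $\theta^*=1/2$. Theorem \ref{th:design} gives (A3), and Lemma \ref{le:laplace} gives $\hat\theta^{(0)}\to1/2$.

With probability tending to one, $l\ge n/3$ design points lie in $[0,1]$. Let $\omega_+$ be the monic polynomial with these roots. Suppose $\|f\|_\cN\le1$ and $Sf=0$. On $[0,1]$, $f$ agrees with a function $\chi F$ whose Gaussian native norm is at most one. Apply the maximum principle to $F/\omega_+$ on the disc of radius $\sqrt l$, and use $|\omega_+|\le1$ on $[0,1]$. This gives $|f|\le\ee^{l/2}(\sqrt l-1)^{-l}$ on $[0,1]$. Hence
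\[
0<\cE(g_0)\le\exp(-cn\log n),
\]
where positivity follows from the test function $\chi\omega^2$.

On the other hand, $[-1,-1/2]$ contains an open interval of length $1/(2n+2)$ with no design point. The tent function of height one on that interval has native norm at most $C\sqrt n$. It is orthogonal to $u$, and its inner product with $v$ is at least $c/n$. Thus $\cE(g_\theta)\ge c|\theta|n^{-3/2}$. In particular, $s_n^\circ>0$.

Finally, $0\le\tau^{-2}J_n(\theta)\le|r_\theta|^2/\sigma^2=O_p(n)$. Compare the criterion in \eqref{eq:mode} at $\hat\theta^{(a)}$ and at $0$, and use \eqref{eq:det0}. For $a>0$ we obtain
\[
c\,|\hat\theta^{(a)}|\,n^{-3/2}\le\cE(g_{\hat\theta^{(a)}})\le\exp\{-cn\log n+O_p(n)\}.
\]
Therefore $\hat\theta^{(a)}\to0$. \qed

\end{document}
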